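\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\title{A Short Convergence Proof for\\ Adaptive Federated Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the convergence theorem of Liang, Wang, Lin and Song for Adaptive Federated Hamiltonian Monte Carlo (AFHMC). By their theorem, a smooth, strongly log-concave target can be sampled to Wasserstein accuracy $\epsilon$ in $\widetilde O((d/\epsilon^2)^{1/3})$ communication rounds, and in logarithmically many rounds when the clients are similar. We compare every client path with a translate of the stationary Hamiltonian trajectory. One round then acts on the error as a convex combination of gradient descent steps, plus a remainder that is controlled by a single linear inequality. The argument needs no contraction theorem for Hamiltonian dynamics and no estimate on the numerical momenta. It recovers the full theorem with small explicit constants, and it requires strong convexity only of the global potential.
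\end{abstract}

\section{Introduction}

In Bayesian federated learning, several clients each hold one part of a negative log-posterior $f$ on $\mathbb{R}^d$, and they cooperate through a server to sample from $\pi\propto e^{-f}$. Messages are expensive compared with local computation, so the main measure of cost is the number of communication rounds needed to come within $\epsilon$ of $\pi$ in the Wasserstein distance $\W_2$.

Federated versions of Langevin dynamics and of Hamiltonian Monte Carlo (HMC) reach this accuracy in $\widetilde O(\sqrt d/\epsilon)$ rounds under a smoothness condition on the Hessian \citep{plassier,liang2025}. \citet{liang2026} lowered the count to $\widetilde O((d/\epsilon^2)^{1/3})$ and removed that condition. In their algorithm, AFHMC, each client runs the leapfrog integrator with a gradient that is corrected once per round.

The algorithm is simple, but its analysis is long. It restarts the exact Hamiltonian flow from every averaged leapfrog iterate, and then estimates position errors, momentum errors, moments of the iterates and disagreement between clients. This takes twelve lemmas and three inductive estimates. One of the lemmas is an imported contraction theorem for exact HMC. We know of no other proof, which prompts the question: how much of this machinery does the result need?

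We show that Taylor's formula, the contraction of one gradient descent step, and the invariance of the Gibbs measure under Hamiltonian flow are enough. The resulting proof takes about a page.

\section{Related Works and Our Contributions}

\paragraph{Federated optimization and sampling.}
The gradient correction in AFHMC is of the type used by SCAFFOLD \citep{scaffold} and FedLin \citep{fedlin}. From that literature we take the familiar plan of bounding the client drift first and then using that the corrections average to zero. The algorithm, the heterogeneity metric $H$, the bound $H=O(M^2d)$ and both theorems below (up to constants and the weaker convexity assumption) are due to \citet{liang2026}.

\paragraph{Sampling as perturbed gradient descent.}
\citet{dalalyan} couples Langevin Monte Carlo to a stationary diffusion and writes the new error as a gradient descent step on the old error, plus an integral along the stationary path. This is the closest model for our argument. For a single leapfrog step, our proof is essentially his, with Hamiltonian flow in place of the diffusion.

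\paragraph{Contraction and discretization of HMC.}
Contraction of exact HMC under a shared momentum was proved by \citet{mangoubi} and \citet{bourabee}, and sharpened by \citet{chenvempala}. We do not invoke these theorems. We do borrow an idea from \citet{bourabee}: over a short time, the difference between two trajectories stays close to what it would be without any force. Evaluating leapfrog errors along a stationary trajectory is also a known device; see, for example, \citet{chen2026}. The position-only form of leapfrog is St\"ormer's classical scheme \citep{hairer}, and its summed version appears as an auxiliary identity in \citet{liang2026}.

\medskip
Our contribution is the proof, which has the following features.

\begin{enumerate}
\item One decomposition of the force error, used once before and once after averaging over clients, handles contraction, client drift and discretization together.
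\item The unspecified constants $(C_0,C_1,C_2)$ of the original theorem become $(2,\frac12,\frac12)$, and the contraction constant improves from $1/16$ to $1/4$.
\item The local potentials may be nonconvex.
\end{enumerate}

\section{Motivation and Algorithm}

There are $N$ clients, with potentials $f^{(c)}:\mathbb{R}^d\to\mathbb{R}$ and weights $w_c\ge0$ that sum to one. The target is $\pi\propto e^{-f}$ with $f=\sum_c w_cf^{(c)}$. Define the gradient corrections
\[
v^{(c)}:=\nabla f-\nabla f^{(c)},\qquad\text{so that}\qquad \sum_c w_cv^{(c)}=0 .
\]
Algorithm~\ref{alg} states one round of AFHMC in this notation. A round uses two exchanges with the server.

\begin{algorithm}[ht]
\caption{Round $t$ of AFHMC \citep{liang2026}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} position $\theta_t$, stepsize $\eta>0$, number of steps $K\ge1$
\STATE The server assembles $\nabla f(\theta_t)$, draws a fresh $p_t\sim\mathcal N(0,I_d)$, and broadcasts both.
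\FOR{each client $c$, starting from $x_0=\theta_t$ and $q_0=p_t$,}
\STATE with $a_k:=\nabla f^{(c)}(x_k)+v^{(c)}(x_0)$, compute for $k=0,\dots,K-1$
\STATE \qquad $x_{k+1}=x_k+\eta q_k-\frac{\eta^2}{2}a_k,\qquad q_{k+1}=q_k-\frac{\eta}{2}(a_k+a_{k+1})$
\STATE and return $x_K^{(c)}:=x_K$.
\ENDFOR
\STATE \textbf{Output:} $\theta_{t+1}=\sum_c w_cx_K^{(c)}$
\end{algorithmic}
\end{algorithm}

The iterates are compared with a stationary exact HMC chain that uses the same momenta. Let $\theta_0^\pi\sim\pi$, and in round $t$ let $y$ solve
\begin{equation}\label{eq:flow}
y''(s)=-\nabla f(y(s)),\qquad y(0)=\theta_t^\pi,\qquad y'(0)=p_t .
\end{equation}
Write $y_k:=y(k\eta)$ and set $\theta^\pi_{t+1}:=y_K$.

Our choice of comparison path comes from the following observation. Let $e=\theta_t-\theta_t^\pi$. All paths start with the same velocity, so each client should remain near the translated path $y_k+e$. This path is the same for every client, so along it the local gradients average exactly to $\nabla f$. Its offset from $y_k$ is always $e$, so by strong convexity the averaged force difference acts against the same vector $e$ at every step. No further differential equation has to be solved or estimated.

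\section{Convergence Analysis}

We write $|\cdot|$ for the Euclidean norm and make two assumptions.

\begin{assumption}[Strong convexity]\label{as:convex}
The global potential $f$ is $m$-strongly convex, with $m>0$. Equivalently, $\langle\nabla f(x)-\nabla f(z),x-z\rangle\ge m|x-z|^2$ for all $x,z$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f^{(c)}$ is $M$-Lipschitz.
\end{assumption}

\citet{liang2026} assume that every $f^{(c)}$ is $m$-strongly convex, which implies Assumption~\ref{as:convex}. Put $\kappa:=M/m\ge1$. In our notation, their heterogeneity metric is
\[
H:=\max_{1\le k\le K}\ \frac{1}{(k\eta)^2}\sum_c w_c\,\E\bigl|v^{(c)}(y_k)-v^{(c)}(y_0)\bigr|^2 .
\]

\begin{theorem}[Convergence]\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:smooth} hold and let $K\eta\le\sqrt m/(2M)$. Then for every $t\ge0$,
\[
\E|\theta_{t+1}-\theta^\pi_{t+1}|^2\le\Bigl(1-\frac{m(K\eta)^2}{4}\Bigr)\E|\theta_t-\theta_t^\pi|^2+\frac12K^2\eta^4\frac{M^2}{m}d+\frac12(K\eta)^8\frac{M^2}{m}H .
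\]
\end{theorem}

\begin{remark}\label{rem:H}
By stationarity, $H$ does not depend on $t$. It does depend on $(K,\eta)$, but it never exceeds $4M^2d$ (Appendix~\ref{app:H}).
\end{remark}

\paragraph{Sketch of proof.}
The client path and the sampled exact path solve the same linear recursion with different forces. We split the force difference as $A+B+R$. Here $A$ is the effect of translating the exact path by $e$, $B$ is the error from using an outdated correction, and $R$ is the rest. The recursion bounds $R$ by small terms plus one eighth of itself. After averaging over clients, $B$ disappears and $A$ produces gradient descent steps of size $(K\eta)^2/2$. Appendix~\ref{app:main} contains the complete proof.

\medskip
Let $\pi_t$ be the law of $\theta_t$, and couple $\theta_0$ and $\theta_0^\pi$ optimally. Iterating Theorem~\ref{thm:main} and summing the geometric series gives
\begin{equation}\label{eq:W2}
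\W_2^2(\pi_t,\pi)\le e^{-m(K\eta)^2t/4}\,\W_2^2(\pi_0,\pi)+2\kappa^2\bigl(\eta^2d+(K\eta)^6H\bigr).
\end{equation}
The communication cost follows. Since $H$ depends on the tuning, we state the result in terms of an upper bound $H_0$. The choice $H_0=4M^2d$ is always valid.

\begin{theorem}[Communication cost]\label{thm:cost}
Let Assumptions~\ref{as:convex}--\ref{as:smooth} hold. For $\epsilon>0$ and $0\le H_0\le4M^2d$, define (with $1/0=\infty$)
\[
\eta_\epsilon=\frac{\epsilon}{3\kappa\sqrt d},\qquad
T_\epsilon=\min\Bigl\{\frac{\sqrt m}{2M},\Bigl(\frac{\epsilon^2}{9\kappa^2H_0}\Bigr)^{1/6}\Bigr\},\qquad
L_\epsilon=\log\frac{2\W_2^2(\pi_0,\pi)}{\epsilon^2}.
\]
If $\eta\le\eta_\epsilon$, $K\eta\le T_\epsilon$ and $H\le H_0$, then $\W_2(\pi_t,\pi)\le\epsilon$ for all $t\ge4L_\epsilon/(m(K\eta)^2)$. For $K=\lceil T_\epsilon/\eta_\epsilon\rceil$ and $\eta=T_\epsilon/K$, this threshold $t_\epsilon$ takes the following values.
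\begin{enumerate}
\item[(i)] If $H_0\ge\frac{64}{9}M^4\epsilon^2/m$, then
\[
t_\epsilon=4\Bigl(\frac{9H_0M^2}{\epsilon^2m^5}\Bigr)^{1/3}L_\epsilon,
\qquad\text{and}\qquad
K\asymp\frac{M^{2/3}d^{1/2}}{\epsilon^{2/3}m^{2/3}H_0^{1/6}} .
\]
\item[(ii)] Otherwise, $t_\epsilon=16\kappa^2L_\epsilon$.
\end{enumerate}
\end{theorem}

For fixed $m,M$ and $\W_2^2(\pi_0,\pi)=O(d)$, we obtain $O((d/\epsilon^2)^{1/3}\log(d/\epsilon^2))$ rounds in general and $O(\log(d/\epsilon^2))$ rounds under low heterogeneity. These are the two rates of \citet{liang2026}. The factor $\kappa^2$ in (ii) also arises in their proof, where it is absorbed into the constant.

Their exact tuning is covered as well. If $H\ge M^4\epsilon^2/m$ and $C\le1/3$, then $K\eta=C(\epsilon^2/(\kappa^2H))^{1/6}$ and $\eta=C\epsilon/(\kappa\sqrt d)$ satisfy the hypotheses with $H_0=H$. Table~\ref{tab} compares the two analyses.

\begin{table}[ht]
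\centering
\small
\begin{tabular}{lll}
\toprule
 & \citet{liang2026} & This paper\\
\midrule
Strong convexity & every $f^{(c)}$ & $f$ only\\
Range of $K\eta$ & up to $\sqrt m/(C_0M)$, $C_0$ large & up to $\sqrt m/(2M)$\\
Contraction factor & $1-m(K\eta)^2/16$ & $1-m(K\eta)^2/4$\\
\midrule
Exact trajectories per round & stationary, plus one per step & stationary only\\
Contraction of exact HMC & imported & not used\\
Bounds on momenta and on distance to $\arg\min f$ & used & not used\\
Inductive estimates & three & none\\
\bottomrule
\end{tabular}
\caption{Statements and ingredients of the two proofs of the convergence theorem.}\label{tab}
\end{table}

\section{Conclusions and Discussions}

Relative to the stationary chain, a round of AFHMC is an average of perturbed gradient descent steps. This view also explains the exponent $1/3$. Over a trajectory of length $T=K\eta$, the frozen correction becomes wrong by at most $T\sqrt H$, which displaces a client by $O(T^3\sqrt H)$. These force errors cancel at the server, and only the change of gradient caused by the displacement survives. That change has size $O(MT^3\sqrt H)$ and yields a bias $O(\kappa T^3\sqrt H)$. For fixed $m$ and $M$, a bias of $\epsilon$ therefore allows $T^{-2}\asymp(H/\epsilon^2)^{1/3}$, which is the number of rounds up to a logarithm.

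\medskip
\noindent\textbf{Limitations.}
Like the original theorem, ours concerns exact gradients, full client participation and a strongly log-concave target. It keeps the restriction $K\eta\lesssim\sqrt m/M$, although exact centralized HMC contracts for times up to $1/(2\sqrt M)$ \citep{chenvempala}. We prove no lower bounds. For experiments we refer to \citet{liang2026}.

\begin{thebibliography}{12}

\bibitem[Bou-Rabee et~al.(2020)]{bourabee}
Bou-Rabee, N., Eberle, A., and Zimmer, R.
Coupling and convergence for Hamiltonian Monte Carlo.
\emph{Annals of Applied Probability}, 30(3), 2020. arXiv:1805.00452.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, Y., Cheng, X., Niles-Weed, J., and Weare, J.
Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin.
arXiv:2607.15208, 2026.

\bibitem[Chen and Vempala(2019)]{chenvempala}
Chen, Z. and Vempala, S.~S.
Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions.
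In \emph{APPROX/RANDOM}, 2019. arXiv:1905.02313.

\bibitem[Dalalyan(2017)]{dalalyan}
Dalalyan, A.~S.
Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent.
In \emph{COLT}, 2017. arXiv:1704.04752.

\bibitem[Hairer et~al.(2003)]{hairer}
Hairer, E., Lubich, C., and Wanner, G.
Geometric numerical integration illustrated by the St\"ormer--Verlet method.
\emph{Acta Numerica}, 12:399--450, 2003.

\bibitem[Karimireddy et~al.(2020)]{scaffold}
Karimireddy, S.~P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A.~T.
SCAFFOLD: Stochastic controlled averaging for federated learning.
In \emph{ICML}, 2020. arXiv:1910.06378.

\bibitem[Liang et~al.(2025)]{liang2025}
Liang, J., Zhang, Q., Deng, W., Song, Q., and Lin, G.
Bayesian federated learning with Hamiltonian Monte Carlo: Algorithm and theory.
\emph{Journal of Computational and Graphical Statistics}, 34(2):509--518, 2025.

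\bibitem[Liang et~al.(2026)]{liang2026}
Liang, J., Wang, L., Lin, G., and Song, Q.
Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo.
arXiv:2611.11744, 2026.

\bibitem[Mangoubi and Smith(2017)]{mangoubi}
Mangoubi, O. and Smith, A.
Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions.
arXiv:1708.07114, 2017.

\bibitem[Mitra et~al.(2021)]{fedlin}
Mitra, A., Jaafar, R., Pappas, G.~J., and Hassani, H.
Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients.
In \emph{NeurIPS}, 2021. arXiv:2102.07053.

\bibitem[Neal(2011)]{neal}
Neal, R.~M.
MCMC using Hamiltonian dynamics.
In \emph{Handbook of Markov Chain Monte Carlo}, pp.~113--162. Chapman and Hall/CRC, 2011.

\bibitem[Plassier et~al.(2023)]{plassier}
Plassier, V., Moulines, E., and Durmus, A.
Federated averaging Langevin dynamics: Toward a unified theory and new algorithms.
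In \emph{AISTATS}, 2023.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Notations and definitions}

For a random vector $X=X^{(c)}$ that may depend on the client, put
\[
\|X\|:=\Bigl(\sum_c w_c\,\E|X^{(c)}|^2\Bigr)^{1/2},\qquad \bar X:=\sum_c w_cX^{(c)} .
\]
This is an $L^2$ norm, and $\|\bar X\|\le\|X\|$ by Jensen's inequality. We omit the client index on vectors such as $x_k$ and $a_k$. By Assumption~\ref{as:smooth}, $\nabla f$ is $M$-Lipschitz and each $v^{(c)}$ is $2M$-Lipschitz.

We use one classical fact about Hamiltonian flow: it conserves energy and phase-space volume, and so preserves $\pi\otimes\mathcal N(0,I_d)$ \citep{neal}.\footnote{A Lipschitz gradient suffices. Under mollification of $f$, the gradients converge uniformly and keep their Lipschitz constant. Hence the flows converge uniformly on bounded time intervals, and volume preservation passes to the limit.}
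The momenta $p_0,p_1,\dots$ are independent of each other and of $(\theta_0,\theta_0^\pi)$. Thus, in every round, the solution of \eqref{eq:flow} satisfies $(y(s),y'(s))\sim\pi\otimes\mathcal N(0,I_d)$ for all $s$. In particular $\|y'(s)\|=\sqrt d$, and so
\begin{equation}\label{eq:speed}
\|y(s)-y(s')\|\le|s-s'|\sqrt d .
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:cost} from Theorem~\ref{thm:main}}

Under the hypotheses, both $\eta^2d$ and $(K\eta)^6H$ are at most $\epsilon^2/(9\kappa^2)$. For $t\ge4L_\epsilon/(m(K\eta)^2)$, the right side of \eqref{eq:W2} is therefore at most $\epsilon^2/2+4\epsilon^2/9<\epsilon^2$.

The minimum defining $T_\epsilon$ is attained by its second entry exactly in case (i). Substituting $K\eta=T_\epsilon$ gives both values of $t_\epsilon$. In case (i),
\[
\frac{T_\epsilon}{\eta_\epsilon}=\Bigl(\frac{3\kappa}{\epsilon}\Bigr)^{2/3}\frac{d^{1/2}}{H_0^{1/6}}=\frac{\sqrt{d/H_0}}{T_\epsilon^2}\ge\frac1{2M}\cdot\frac{4M^2}{m}\ge1,
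\]
so rounding up to $K$ changes this ratio by at most a factor of two.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $T=K\eta$, $h=T^2/2$ and $e=\theta_t-\theta_t^\pi=x_0-y_0$. The hypothesis reads $8M^2h\le m$, and it implies $Mh\le1/8$. We may assume $\|e\|<\infty$. All norms below are then finite, because the gradients are Lipschitz and $\pi$ has a finite second moment.

\paragraph{Step 1: one recursion for both paths.}
Eliminating the momenta $q_k$ from Algorithm~\ref{alg} gives
\begin{equation}\label{eq:stormer}
x_1-x_0=\eta p_t-\tfrac{\eta^2}{2}a_0,\qquad x_{k+1}-2x_k+x_{k-1}=-\eta^2a_k\quad(1\le k<K).
\end{equation}
By Taylor's formula, $y_{k\pm1}=y_k\pm\eta y'(k\eta)-\eta^2\int_0^1(1-u)\nabla f\bigl(y((k\pm u)\eta)\bigr)\,du$. Hence the $y_k$ also satisfy \eqref{eq:stormer}, with $a_k$ replaced by the average
\[
b_k:=\int_{-1}^1(1-|u|)\,\nabla f\bigl(y(|k+u|\eta)\bigr)\,du .
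\]
(The absolute value in $|k+u|$ matters only for $k=0$.) Subtracting the two recursions and summing twice, we get
\begin{equation}\label{eq:sum}
x_k-y_k=e-\sum_{j=0}^{k-1}\lambda_{kj}(a_j-b_j)\qquad(0\le k\le K),
\end{equation}
where $\lambda_{k0}=k\eta^2/2$ and $\lambda_{kj}=(k-j)\eta^2$ for $j\ge1$. These weights are nonnegative, and their sum is $(k\eta)^2/2\le h$, with equality for $k=K$.

\paragraph{Step 2: the force error.}
Since $\nabla f^{(c)}+v^{(c)}=\nabla f$, we have $a_j-b_j=A_j+B_j+R_j$ for $0\le j<K$, where
\begin{align*}
A_j&:=\nabla f^{(c)}(y_j+e)-\nabla f^{(c)}(y_j),\\
B_j&:=v^{(c)}(x_0)-v^{(c)}(y_j),\\
R_j&:=\bigl[\nabla f^{(c)}(x_j)-\nabla f^{(c)}(y_j+e)\bigr]+\bigl[\nabla f(y_j)-b_j\bigr].
\end{align*}
The three terms satisfy
\[
\|A_j\|\le M\|e\|,\qquad
\|B_j\|\le2M\|e\|+T\sqrt H,\qquad
\|R_j\|\le M\|x_j-y_j-e\|+\tfrac13M\eta\sqrt d .
\]
For $B_j$, add and subtract $v^{(c)}(y_0)$ and use the definition of $H$. For the second bracket of $R_j$, use \eqref{eq:speed} and $\int_{-1}^1(1-|u|)|u|\,du=\frac13$.

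Let $r=\max_{j<K}\|R_j\|$. Bounding $\|x_j-y_j-e\|$ by \eqref{eq:sum} gives
\[
r\le Mh\bigl(3M\|e\|+T\sqrt H+r\bigr)+\tfrac13M\eta\sqrt d .
\]
As $Mh\le1/8$, it follows that
\begin{equation}\label{eq:r}
r\le\tfrac87\bigl(3M^2h\|e\|+M\beta\bigr),\qquad\text{where}\quad\beta:=\tfrac13\eta\sqrt d+\tfrac12T^3\sqrt H .
\end{equation}

\paragraph{Step 3: averaging over clients.}
The vectors $x_0$, $y_j$ and $e$ do not depend on the client. Therefore $\bar B_j=0$ and $\bar A_j=\nabla f(y_j+e)-\nabla f(y_j)$. Averaging \eqref{eq:sum} at $k=K$ expresses the new error as a convex combination:
\[
\theta_{t+1}-\theta^\pi_{t+1}=\sum_{j=0}^{K-1}\frac{\lambda_{Kj}}{h}\bigl(e-h\bar A_j-h\bar R_j\bigr).
\]
Since $\langle e,\bar A_j\rangle\ge m|e|^2$ and $|\bar A_j|\le M|e|$,
\[
|e-h\bar A_j|\le(1-2mh+M^2h^2)^{1/2}|e|\le\bigl(1-mh+\tfrac12M^2h^2\bigr)|e| .
\]
Set $\gamma=mh/2=mT^2/4\in(0,1)$. Using $\|\bar R_j\|\le r$, the bound \eqref{eq:r} and $\frac12+\frac{24}7<4$, and then $4M^2h^2\le mh/2$, we obtain
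\[
\|\theta_{t+1}-\theta^\pi_{t+1}\|\le(1-mh+4M^2h^2)\|e\|+\tfrac87Mh\beta\le(1-\gamma)\|e\|+\gamma\cdot\tfrac{16}7\kappa\beta .
\]
By Cauchy--Schwarz, $\beta^2\le\frac{13}{36}(\eta^2d+T^6H)$, and $(\frac{16}7)^2\cdot\frac{13}{36}<2$. Convexity of the square now gives
\[
\|\theta_{t+1}-\theta^\pi_{t+1}\|^2\le(1-\gamma)\|e\|^2+2\gamma\kappa^2\bigl(\eta^2d+T^6H\bigr).
\]
This is the claim, because $2\gamma\kappa^2=T^2M^2/(2m)$.\qed

\section{Bound on the heterogeneity metric}\label{app:H}

For completeness we include the argument of \citet{liang2026} for Remark~\ref{rem:H}. Each $v^{(c)}$ is $2M$-Lipschitz, so \eqref{eq:speed} gives $\|v^{(c)}(y_k)-v^{(c)}(y_0)\|\le2Mk\eta\sqrt d$. Hence $H\le4M^2d$ for all $K$ and $\eta$.

\end{document}
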